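# Few-Shot Safe Meta-Reinforcement Learning with Unique Optima: The Task-Variance Floor and the Rollouts Needed to Reach It

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for anytime-safe meta-reinforcement learning bound the optimality gap linearly in the variance $V$ of the tasks' optimal policies, but they assume exact advantage functions. We determine what is possible from rollouts alone. We consider finite constrained MDPs with $p\ge1$ constraints, a known task distribution, a known policy with safety margin $\xi$, mixture policies, and failure probability $\beta$. For every number of rollouts, the worst-case gap is at least of order $\min\{1,V/\xi\}$. If each task has a unique optimum and $V$ is at most a small multiple of $\xi^2$, then $\Theta(\log(p/\beta)/V^2+p/V)$ rollouts are necessary and sufficient to reach this floor, with no dependence on the numbers of states and actions. Two safe data collections attain this count. For $p\ge2$, a single collection costs a further factor $\Theta(1+\sqrt R/\xi)$, where $R$ is the task radius. Without uniqueness, the floor rises to order $\min\{1,\sqrt V/\xi\}$.

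## 1 Introduction

Safe meta-reinforcement learning (safe meta-RL) uses a distribution of constrained Markov decision processes (CMDPs) to prepare an agent for a new task. *Anytime safety* requires the constraints to hold for the policies that collect data, as well as for the final policy.

Anonymous (n.d.), which we call the source paper, analyzes this problem through the KL variance and the KL radius of the tasks' optimal policies. The same framework appears in Xu & Zhu (2025). Theorem 1 of the source paper states that one adaptation step has a gap linear in the variance. At zero violation, its comparator is the optimum under constraints tightened in proportion to the radius.

That theorem assumes exact advantage functions at every state. The accompanying experiments use 10 to 40 rollouts per step, with observations of up to 376 dimensions. This raises two questions. Can the linear guarantee be attained from a number of rollouts that does not grow with the state space? Can any method that learns from rollouts improve on it?

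**Table 1: Comparison with existing guarantees.** Here $n_*=\log(p/\beta)/V^2+p/V$. The last three rows assume a margin $\xi$ and $V\le\xi^2$.

| Result | Test-time information | Optimality gap |
|---|---|---|
| Source paper | Exact advantage functions | Linear in $V$, against a comparator tightened by the radius |
| Ni & Kamgarpour (2026) | $\tilde O(\varepsilon^{-2}\mathcal C)$ samples, where $\mathcal C$ is a covering complexity of the tasks | $O(\varepsilon)$ |
| This paper, unique optima | $O(n_*)$ rollouts in two safe collections | $O(V/\xi)$ |
| This paper, unique optima | Any fixed number of rollouts | $\Omega(V/\xi)$ in the worst case |
| This paper, ties allowed | Any fixed number of rollouts | $\Omega(\sqrt V/\xi)$ in the worst case |

**Main contribution.** We answer both questions for finite CMDPs with a known safety margin and mixture policies.

(i) **A floor.** No rollout budget improves the linear dependence on the variance uniformly over state spaces. This holds even for a learner that knows the task distribution and explores unsafely.

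(ii) **The cost of reaching it.** For unique optima and $V$ at most a small multiple of $\xi^2$, the floor is reached with $\Theta(n_*)$ rollouts. The bounds match up to constants, and the gap is measured against the true optimum. For $p\ge2$, a single safe collection costs a further factor $\Theta(1+\sqrt R/\xi)$. A second collection removes the dependence on the radius.

(iii) **Ties change the exponent.** With tied optima, exact evaluation still gives a linear gap, but no rollout budget beats $\sqrt V$ in the worst case.

The upper bound rests on the fact that the variance is taken over *optimal* policies. A unique optimum randomizes in at most $p$ states. At all other states, the probability of disagreeing with it is bounded by the KL divergence itself, rather than by its square root. Only $O(p)$ task-dependent coordinates therefore need to be learned, and our algorithm does not have to identify them.

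**Related works.** Earlier results and the origins of our tools are discussed in Appendix A.

## 2 Problem Statement

**CMDP.** A task is a CMDP with finitely many states, finite action sets, and discount factor $\gamma\in[1/2,1)$. The reward $c_0$ and costs $c_1,\dots,c_p$ map transitions to $[0,1]$. We use normalized values
$$J_i(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tc_i(s_t,a_t,s_{t+1}).$$
The *violation* of $\pi$ is $\max_{i\ge1}(J_i(\pi)-d_i)_+$, and $\pi$ is *safe* if this is zero. An optimal policy maximizes $J_0$ among safe policies.

**Policy and rollout.** A mixture of policies draws one component at the start of a trajectory, so its values are the corresponding averages. A *rollout* is a trajectory stopped at an independent time $T$ with $\Pr(T\ge t)=\gamma^t$. The variable $Y_i=c_i(s_T,a_T,s_{T+1})$ has mean $J_i(\pi)$. Let $\mu^\pi(s)$ be the expected number of $t\le T$ with $s_t=s$.

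**Variance and radius.** A *problem* is a distribution with full support on a finite set of tasks $\tau$. The tasks share their states and actions, and each has a designated stationary optimal policy $\pi_*^\tau$. For stationary $\pi$, put
$$D_\tau(\pi)=\sum_{s:\,\mu^\pi_\tau(s)>0}\mu_\tau^{\pi}(s)\,D_{KL}\big(\pi_*^\tau(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
The *centroid* $\pi_0$ minimizes $\mathbb E_\tau D_\tau(\pi)$, and we write $D_\tau=D_\tau(\pi_0)$. For parameters $0<V\le R\le1$, we consider problems with
$$\mathbb E_\tau D_\tau\le V,\qquad \max_\tau\min\{D_\tau,1\}\le R. \tag{1}$$
Taking $R=1$ places no restriction on the radius. The quantity $\mathbb E_\tau D_\tau$ is the source paper's variance divided by $1-\gamma$.

**Safe meta-RL from rollouts.** The learner knows the problem and is told the thresholds of the test task. It observes $n\ge1$ rollouts and returns a policy $\hat\pi$. For *every* task, $\hat\pi$ must be safe with probability at least $1-\beta$, where $0<\beta\le1/8$. The *gap* is
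$$\mathbb E\big(J_{0,\tau}(\pi_*^\tau)-J_{0,\tau}(\hat\pi)\big)_+,$$
averaged over the task, the data and the learner's randomness. We distinguish three types of learner.

- A **one-collection learner** draws all rollouts from one fixed meta-policy that is safe for all tasks. This is the protocol of the source paper's Theorem 1.
- A **two-collection learner** may change the collecting policy once. The second policy and the output must both be safe with joint probability at least $1-\beta$.
- An **unrestricted learner** chooses each rollout's policy adaptively, with no safety requirement during exploration.

Unless stated otherwise, $p\ge1$. We write $L=\log(p/\beta)$ and $a\wedge b=\min\{a,b\}$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Safe Meta-RL Framework

The framework uses a baseline policy $\pi_b$ that satisfies every constraint with margin $\xi$. For $v\ge0$, define the mixture
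$$\operatorname{Mix}(\pi,v)=\frac{\xi}{\xi+v}\,\pi+\frac{v}{\xi+v}\,\pi_b.$$
It is safe whenever the violation of $\pi$ is at most $v$. Its reward is at least $J_0(\pi)-v/\xi$.

### 3.1 Safe policy adaptation

Let $\mathcal E=\{(s,a):0<\pi_0(a|s)\le1/2\}$. An *edit* is a vector $x\in\mathcal X=[-1/4,1/4]^{\mathcal E}$, extended by zero to all other pairs. It defines
$$y_x(s,a)=x(s,a)-\sum_{a'}\pi_0(a'|s)x(s,a'),\qquad \pi_x(a|s)=\pi_0(a|s)\big(1+y_x(s,a)\big).$$

For a rollout and $e=(s,a)\in\mathcal E$, let $N_e$ be the number of visits to $e$. Let $\bar N_e$ be $\pi_0(a|s)$ times the number of visits to $s$. Set $Z_e=N_e-\bar N_e$, $H_e=\bar N_e+Z_e^2$, and
$$M_x=\sum_{t\le T}y_x(s_t,a_t)=\sum_ex_eZ_e,\qquad Q_x=M_x^2+\sum_ex_e^2H_e,\qquad W_x=\prod_{t\le T}\big(1+y_x(s_t,a_t)\big).$$

Take two independent batches of $k$ rollouts of $\pi_0$, with empirical means $\hat{\mathbb E}$ and $\hat{\mathbb E}'$. For a step size $\alpha\in[0,1]$, put
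$$\hat J_i(x)=\hat{\mathbb E}\big[(1+\alpha M_x)Y_i\big],\qquad F(z_0,\dots,z_p)=z_0-\frac1\xi\max_{i\ge1}(z_i-d_i)_+.$$
The first batch selects
$$\hat x\in\operatorname*{argmax}_{x\in\mathcal X}\ \Big\{F(\hat J(x))-\frac{132\,\alpha}{\xi}\,\hat{\mathbb E}Q_x\Big\}. \tag{2}$$
This is a concave maximization in which only the visited states appear. The candidate policy is the mixture $\tilde\pi=(1-\alpha)\pi_0+\alpha\pi_{\hat x}$.

The second batch bounds its violation. With $\bar W=1-\alpha+\alpha(W_{\hat x}\wedge2)$, let
$$\hat v=\max_{i\ge1}\Big(1-\hat{\mathbb E}'\big[\bar W(1-Y_i)\big]-d_i\Big)_++\sqrt{2L/k}. \tag{3}$$
The adapted policy is $\mathcal A(k,\alpha)=\operatorname{Mix}(\tilde\pi,\hat v)$.

### 3.2 Safe meta-policy

The centroid need not be safe. By Lemma 3 in Appendix B, its violation is at most $20\sqrt R$ in every task. We therefore use the meta-policy $\operatorname{Mix}(\pi_0,20\sqrt R)$. The expected number of its $n$ rollouts that follow $\pi_0$ is of order
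$$m=n\min\{1,\xi/\sqrt R\}.$$

## 4 Algorithm

**Algorithm 1: Safe adaptation from one collection**

1. Draw $n$ rollouts from $\operatorname{Mix}(\pi_0,20\sqrt R)$.
2. Let $K$ be the number of them that followed $\pi_0$, and set $k=\lfloor K/2\rfloor$.
3. If $k\le L/R$, return the meta-policy.
4. Set $\alpha=0$ if $k<p$, and $\alpha=\min\{1,\sqrt{kV/p}\}$ otherwise.
5. Return $\mathcal A(k,\alpha)$, computed from (2) and (3).

The algorithm uses the task distribution only through $\pi_0,\pi_b,\xi,V$ and $R$. Its guarantees hold for any stationary $\pi_0$ satisfying (1), whether or not that policy is the centroid.

## 5 Theoretical Results

All proofs are in Appendix B. We use two assumptions.

**Assumption 1 (Common margin).** *A known policy $\pi_b$ satisfies $J_{i,\tau}(\pi_b)\le d_{i,\tau}-\xi$ for all $\tau$ and all $i\ge1$, where $0<\xi\le1/4$.*

**Assumption 2 (Unique optima).** *In each task, all optimal policies have the same discounted state-action visitation distribution.*

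Assumption 2 is qualitative. We require no action gap and no lower bound on visitation probabilities.

### 5.1 Near-optimality and anytime safety from rollouts

The first lemma shows that all but $2p$ coordinates of an edit are rarely relevant.

**Lemma 1.** *Suppose Assumption 2 holds. For each task there is a set $B\subseteq\mathcal E$ with $|B|\le2p$ such that*
$$\delta=1\wedge\sum_{e\in\mathcal E\setminus B}(N_e+\bar N_e)$$
*has mean at most $5D_\tau$ under $\pi_0$.*

This gives a guarantee for each task.

**Proposition 1.** *Suppose Assumption 1 holds, and fix a task and $k\ge1$. The policy $\mathcal A(k,\alpha)$ is safe with probability at least $1-\beta$. For $\alpha=0$, its expected gap is at most $C\xi^{-1}(\sqrt{D_\tau}+\sqrt{L/k})$. If Assumption 2 also holds and $0<\alpha\le1$, its expected gap is at most*
$$\frac C\xi\Big(\frac{D_\tau}\alpha+\frac{\alpha p}k+\sqrt{\frac Lk}\Big).$$

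Define $\psi(m)=V+\min\{\sqrt R,\sqrt{L/m}\}$.

**Theorem 1.** *Suppose (1) and Assumptions 1 and 2 hold.*

*(a) Algorithm 1 is a one-collection learner with gap at most*
$$\frac C\xi\Big(\psi(m)+\min\big\{\sqrt V,\sqrt{pV/m}\big\}\Big).$$
*If $\alpha$ is fixed to $0$, Assumption 2 is unnecessary and the gap is at most $C(\psi(m)+\sqrt V)/\xi$.*

*(b) Let $n_*=L/V^2+p/V$. If $V\le\xi^2$, a two-collection learner attains gap at most $CV/\xi$ with $2\lceil n_*\rceil$ rollouts, for every $R$.*

### 5.2 Lower bounds and rollout complexity

**Theorem 2.** *Fix $\gamma,V,R,\xi,\beta,p,n$. Each statement below holds on some problem satisfying (1) and Assumption 1. In (a) and (b), the problem also satisfies Assumption 2.*

*(a) If $p\ge2$, every one-collection learner has gap at least*
$$c\min\Big\{1,\ \frac1\xi\Big(\psi(m)+\min\big\{\sqrt V,(V^2p/m)^{1/3}\big\}\Big)\Big\}.$$
*The same statement holds for unrestricted learners with $m$ replaced by $n$.*

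*(b) If $p=1$, every unrestricted learner has gap at least*
$$c\min\{1,V/\xi\}+c\min\big\{\sqrt R,\ \xi^{-1}\sqrt{L/n}\big\}.$$

*(c) If ties are allowed, every unrestricted learner has gap at least $c\min\{1,\sqrt V/\xi\}$.*

These bounds allow history-dependent policies. They remain valid if each rollout reveals the entire infinite trajectory. Together with Theorem 1, they determine the following rates.

**Corollary 1 (Minimax gap).** *Let $p\ge2$, and consider one-collection learners on problems satisfying (1) and Assumption 1.*

- *The minimax gap is $\Theta(\min\{1,(\psi(m)+\sqrt V)/\xi\})$.*
- *If Assumption 2 is imposed and $p\le L/V$, it is $\Theta(\min\{1,\psi(m)/\xi\})$.*

**Corollary 2 (Rollouts needed to reach the floor).** *For every sufficiently large constant $A$, there is $c_A>0$ such that the following holds when $V\le c_A\xi^2$. The least number of rollouts guaranteeing gap at most $AV/\xi$ on all problems satisfying (1) and Assumptions 1 and 2 is*

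- *$\Theta(n_*)$ for both two-collection and unrestricted learners, when $p\ge1$;*
- *$\Theta\big((1+\sqrt R/\xi)\,n_*\big)$ for one-collection learners, when $p\ge2$.*

*The implied constants depend only on $A$.*

Without constraints, a linear gap needs no test-time data.

**Proposition 2.** *If $p=0$, the unadapted centroid has gap at most $V$, with or without ties.*

## 6 Conclusion

With a known margin, a gap linear in the task variance is the best that rollouts can guarantee uniformly over state spaces. For unique optima and small variance, the cost of reaching it depends on the number of constraints and not on the number of states. When ties are allowed, the same guarantee is out of reach for every fixed rollout budget.

## References

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Anonymous. Safe meta-reinforcement learning via dual-method-based policy adaptation: Near-optimality and anytime safety guarantee. Manuscript under double-blind review, n.d.

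F. Chen, J. Zhang, and Z. Wen. A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147, 2022.

V. Khattar, Y. Ding, B. Sel, J. Lavaei, and M. Jin. A CMDP-within-online framework for meta-safe reinforcement learning. *ICLR*, 2023.

H. Li, N. Clavette, and H. He. An analytical update rule for general policy optimization. *ICML*, 2022.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

T. Ni and M. Kamgarpour. Constrained meta reinforcement learning with provable test-time safety. *ICML*, 2026. arXiv:2601.21845.

N. Rajaraman, L. F. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

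F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. *ICML*, 2025. arXiv:2403.03672.

P. S. Thomas, G. Theocharous, and M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

S. Xu and M. Zhu. Meta-reinforcement learning with universal policy adaptation: Provable near-optimality under all-task optimum comparator. *NeurIPS*, 2024.

S. Xu and M. Zhu. Efficient safe meta-reinforcement learning: Provable near-optimality and anytime safety. *NeurIPS*, 2025.

Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

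# Appendix

## A Related Works

**Task similarity in meta-RL.** Khattar et al. (2023) and Xu & Zhu (2024) measure task similarity through optimal policies. We take the variance, the centroid and the one-collection protocol from the source paper. Our radius concerns only the original constraints, while the source paper also maximizes over tightened ones. Program (2) follows its design of a penalized linear surrogate. None of its lemmas is used below.

Ni & Kamgarpour (2026) use a common margin and mixture policies, as we do. They reach arbitrary accuracy at a cost governed by a cover of the task distribution, and they prove a matching lower bound. Small variance does not bound the size of such a cover. Our upper bound stops at the variance floor and has no covering term.

**Sample complexity of CMDPs.** Tabular bounds such as those of Vaswani et al. (2022) grow with the number of states. It is classical that an optimal policy needs at most $p$ randomizations (Altman, 1999). Chen et al. (2022) use this sparsity in offline learning, obtaining a dimension of order $|\mathcal S|+p$. Lemma 1 combines it with KL proximity to remove $|\mathcal S|$, at the price of an error linear in the variance. Mixing with a baseline, and lower bounds involving the inverse margin, appear in Stradi et al. (2025) and Zuo & Stradi (2026).

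**Tools.** The estimator $M_xY_i$ is the score-function estimator of Williams (1992). Testing a candidate by truncated importance sampling on held-out data follows Thomas et al. (2015). Lemma 2 is related to the average-KL surrogate bounds of Li et al. (2022) and the source paper. Lemma 5 uses offset symmetrization (Liang et al., 2015). The lower bounds use the standard second-moment method for testing, and an unseen-state argument familiar from imitation learning (Rajaraman et al., 2020).

## B Analysis and Proof

In B.1–B.3, fix a task and omit its index. Let $\mathbb E_0$ denote expectation over a fresh rollout of $\pi_0$. Write
$$\mu=\mu^{\pi_0},\qquad \mu(s,a)=\mu(s)\pi_0(a|s),\qquad \|x\|^2=\sum_e\mu(e)x_e^2,$$
and let $\mathrm{KL}(s)=D_{KL}(\pi_*(\cdot|s)\|\pi_0(\cdot|s))$.

Let $[t]$ be $t$ clipped to $[-1,1]$, so that $|t-[t]|\le t^2$. Let $\langle t\rangle=t\,\mathbf 1\{|t|\le1\}$. The variables $\sigma_j$ are independent uniform signs.

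Both $M_x$ and $Z_e$ are sums of martingale differences. Hence
$$\mathbb E_0M_x^2\le\|x\|^2,\qquad \mathbb E_0H_e\le2\mu(e),\qquad \mathbb E_0Q_x\le3\|x\|^2. \tag{4}$$

### B.1 Auxiliary results

We use two standard facts.

**Bounded differences** (McDiarmid, 1989). Suppose a function $f$ of $k$ independent variables changes by at most $2/k$ when one variable changes. Then $\mathbb E\exp(t(f-\mathbb Ef))\le\exp(t^2/(2k))$ for all real $t$. It follows that $f-\mathbb Ef>\sqrt{2L/k}$ with probability at most $\beta/p$. Also, the maximum of at most $2p+2$ such centered functions has mean at most $\sqrt{2L/k}$.

**Contraction with an offset** (Meir & Zhang, 2003). For $1$-Lipschitz maps $\phi_j$ and bounded functions $f_j,g$,
$$\mathbb E\sup_x\Big\{g(x)+\sum_j\sigma_j\phi_j(f_j(x))\Big\}\le\mathbb E\sup_x\Big\{g(x)+\sum_j\sigma_jf_j(x)\Big\}.$$

Call a stationary policy $\pi$ *dominated* if $\pi(\cdot|s)\ll\pi_0(\cdot|s)$ whenever $\mu(s)>0$. Its likelihood ratio $W=\prod_{t\le T}\pi(a_t|s_t)/\pi_0(a_t|s_t)$ then satisfies $\mathbb E_0W=1$ and $\mathbb E_0WY_i=J_i(\pi)$. Every $\pi_x$ is dominated. So is $\pi_*$, because $D<\infty$.

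**Lemma 2.** *Let $\pi$ be dominated. Suppose $|y|\le1/2$ and $\sum_a\pi_0(a|s)y(s,a)=0$ for all $s$. Define*
$$M=\sum_{t\le T}y(s_t,a_t),\qquad U=\sum_{t\le T}\sum_a\pi_0(a|s_t)y(s_t,a)^2,\qquad \Delta=\sum_{t\le T}\Big|\frac{\pi(a_t|s_t)}{\pi_0(a_t|s_t)}-1-y(s_t,a_t)\Big|.$$
*Then $\mathbb E_0|W-1-[M]|\le12\,\mathbb E_0(U\wedge1)+12\,\mathbb E_0(\Delta\wedge1)$.*

*Proof.* Write $y_t=y(s_t,a_t)$ and $u=\mathbb E_0(U\wedge1)$. Keep step $t$ if the partial sum of $U$ through $t$ is at most $1$. This decision is made before $a_t$ is drawn. Let $M^\circ$ and $\Sigma^\circ$ be the sums of $y_t$ and $y_t^2$ over the kept steps. Then
$$\mathbb E_0M^\circ=0,\qquad \mathbb E_0(M^\circ)^2=\mathbb E_0\Sigma^\circ\le u.$$

Let $G=\{U\le1,\ |M|\le1\}$. All steps are kept when $U\le1$, so $\Pr(G^c)\le2u$. By Cauchy–Schwarz,
$$|\mathbb E_0M\mathbf 1_G|=|\mathbb E_0M^\circ\mathbf 1_{G^c}|\le\sqrt2\,u.$$

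Put $W'=\prod_t(1+y_t)$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, on $G$ we have $1+M-\Sigma^\circ\le W'\le3$.

Let $\Delta_t$ be the $t$-th term of $\Delta$. The $t$-th factor of $W$ is at least $(1+y_t)(1-2\Delta_t)_+$, so $W\ge W'(1-2\Delta)_+$. Therefore
$$W\ge f:=\big(1+M-\Sigma^\circ-6(\Delta\wedge1)\big)\mathbf 1_G.$$
As $\mathbb E_0W=1$, this gives
$$\mathbb E_0|W-f|=1-\mathbb E_0f\le(3+\sqrt2)u+6\,\mathbb E_0(\Delta\wedge1).$$
Finally, $|f-1-[M]|\le2\cdot\mathbf 1_{G^c}+\Sigma^\circ+6(\Delta\wedge1)$, which has mean at most $5u+6\,\mathbb E_0(\Delta\wedge1)$. Adding the two bounds proves the lemma. □

**Lemma 3.** *For each $\alpha\in(0,1]$ there is $x^*\in\mathcal X$ such that, for $0\le i\le p$,*
$$\|x^*\|^2\le18D/\alpha^2,\qquad \big|J_i(\pi_*)-\mathbb E_0(1+\alpha M_{x^*})Y_i\big|\le615D/\alpha.$$
*Moreover, $|J_i(\pi_*)-J_i(\pi_0)|\le20\sqrt{D\wedge1}$.*

*Proof.* Let $z=\pi_*/\pi_0-1$ where $\mu(s,a)>0$, and $z=0$ elsewhere. Write $\mathbb E_s$ for the mean over $a\sim\pi_0(\cdot|s)$. The inequality $(1+z)\log(1+z)-z\ge(z^2\wedge|z|)/3$, valid for $z\ge-1$, gives $\mathbb E_s(z^2\wedge|z|)\le3\,\mathrm{KL}(s)$.

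Let $z'$ be $z$ clipped to $[-\alpha/8,\alpha/8]$. Then
$$\mathbb E_sz'^2\le3\,\mathrm{KL}(s),\qquad \mathbb E_s|z-z'|\le24\,\mathrm{KL}(s)/\alpha.$$
If some action $g$ has $\pi_0(g|s)>1/2$, set $\alpha x^*(s,a)=z'(s,a)-z'(s,g)$ on $\mathcal E$. Otherwise set $\alpha x^*(s,a)=z'(s,a)$. Then $x^*\in\mathcal X$. Since $z'(s,g)^2\le2\,\mathbb E_sz'^2$, we have $\mathbb E_s(\alpha x^*)^2\le6\,\mathbb E_sz'^2$, which proves the norm bound.

Apply Lemma 2 to $\pi_*$ with $y=\alpha y_{x^*}=z'-\mathbb E_sz'$. Here $\mathbb E_0M^2=\mathbb E_0U\le3D$. Because $\mathbb E_sz=0$, we also have $\mathbb E_0\Delta\le48D/\alpha$. Hence
$$\mathbb E_0|W-1-\alpha M_{x^*}|\le39D+576D/\alpha\le615D/\alpha.$$
This proves the second bound. Taking $\alpha=1$ gives
$$|J_i(\pi_*)-J_i(\pi_0)|\le\tfrac12\mathbb E_0|W-1|\le1\wedge(308D+\sqrt D)\le20\sqrt{D\wedge1}.\qquad\square$$

### B.2 Proofs of Lemma 1 and Proposition 2

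*Proof of Lemma 1.* Let $\nu_*$ be the state-action visitation distribution of $\pi_*$, and let $S_*$ be the set of states it visits.

A perturbation supported on $\operatorname{supp}\nu_*$ preserves the Bellman flow equations and all $p$ costs if it satisfies $|S_*|+p$ homogeneous linear equations. If the support had more than $|S_*|+p$ elements, a nonzero solution would exist. Small perturbations of both signs would be visitation distributions of safe policies. Their average is optimal, so both would be optimal, contradicting Assumption 2. Thus
$$\sum_{s\in S_*}\big(|\operatorname{supp}\pi_*(\cdot|s)|-1\big)\le p.$$
Let $B$ consist of the pairs in $\mathcal E\cap\operatorname{supp}\nu_*$ at states where $\pi_*$ randomizes. Then $|B|\le2p$.

Let $o(s)$ be the mass that $\pi_0(\cdot|s)$ puts outside $\operatorname{supp}\pi_*(\cdot|s)$. By data processing,
$$o(s)\le-\log(1-o(s))\le\mathrm{KL}(s).$$
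The probability that a rollout ever takes such an action at a state of $S_*$ is therefore at most $D$. Unless it does so, the rollout stays in $S_*$.

For $s\in S_*$, the actions with $(s,a)\in\mathcal E\setminus B$ have total $\pi_0$-mass at most $2o(s)$. Indeed, they all lie outside the support, unless $\pi_*$ is deterministic at $s$ and its action has $\pi_0$-probability at most $1/2$. In that case $o(s)\ge1/2$.

Since $\mathbb E_0(N_e+\bar N_e)=2\mu(e)$, we conclude that $\mathbb E_0\delta\le D+4D$. □

*Proof of Proposition 2.* At each $s\in S_*$, condition $\pi_0(\cdot|s)$ on $\operatorname{supp}\pi_*(\cdot|s)$. When $p=0$, these actions are greedy for the optimal action-value function, and they keep the process in $S_*$. The conditioned policy is therefore optimal.

Its rollout can be coupled with that of $\pi_0$ until $\pi_0$ first leaves the support. As shown above, this has probability at most $D$, and that bound did not use uniqueness. Averaging over tasks finishes the proof. □

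### B.3 Proof of Proposition 1

We first bound the statistical cost of one coordinate. The bound needs no tail assumption, which keeps the horizon out of the result.

**Lemma 4.** *Let $(Z_j,H_j)_{j\le k}$ be independent copies of a pair $(Z,H)$ with $H\ge Z^2$. For $t\in\mathbb R$, let $\varphi_t=1\wedge t^2H$. Then*
$$\mathbb E\sup_t(\mathbb E\varphi_t-2\hat{\mathbb E}\varphi_t)\le\frac4k,\qquad \mathbb E\sup_t(\hat{\mathbb E}\varphi_t-2\mathbb E\varphi_t)\le\frac4k, \tag{5}$$
$$\mathbb E\sup_t\Big(\frac1k\sum_j\sigma_j\langle tZ_j\rangle-2\mathbb E\varphi_t\Big)\le\frac6k. \tag{6}$$

*Proof.* Introduce an independent sample, marked by primes. By Jensen's inequality, both left sides of (5) are at most $k^{-1}\mathbb E\sup_t\sum_j(\varphi'_{t,j}-2\varphi_{t,j})$. Write
$$\varphi'-2\varphi=\tfrac32(\varphi'-\varphi)-\tfrac12(\varphi'+\varphi)$$
and swap the paired observations at random. This gives the upper bound
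$$\frac2k\,\mathbb E\sup_t\sum_j\big(\tfrac32\sigma_j-\tfrac12\big)\varphi_{t,j}.$$

Condition on the sample and order it by decreasing $H_j$. For every $t$, the sequence $\varphi_{t,j}$ is nonincreasing and lies in $[0,1]$. Summation by parts bounds the supremum by the maximum of a random walk from $0$ with equally likely steps $+1$ and $-2$. The exponential of this walk with base $3/2$ is a supermartingale. Its maximum therefore has mean at most $\sum_{l\ge1}(2/3)^l=2$. This proves (5).

For (6), the second inequality in (5) reduces the claim to
$$\mathbb E\sup_t\sum_j\big(\sigma_j\langle tZ_j\rangle-(1\wedge t^2Z_j^2)\big)\le2.$$
Condition on the sample and order it by decreasing $|Z_j|$. Put $S_l=\sum_{j>l}\sigma_jZ_j$ and $w_l=\sum_{j>l}Z_j^2$. If exactly $l$ indices have $|tZ_j|>1$, the sum equals
$$tS_l-t^2w_l-l\le\frac{S_l^2}{4w_l}-l,$$
where $0/0=0$. Hoeffding's inequality gives $\Pr(S_l^2/(4w_l)>r)\le2\exp(-2r)$. The positive part of the right side thus has mean at most $\exp(-2l)$. Summing over $l\ge0$ proves (6). □

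**Lemma 5.** *Under Assumption 2, there is a function $\Xi\ge0$ of the first batch with $\mathbb E\Xi\le C(D+p/k+\sqrt{L/k})$ such that, for all $x\in\mathcal X$ and $0\le i\le p$,*
$$\big|\mathbb E_0(W_x-1)Y_i-\hat{\mathbb E}M_xY_i\big|+\mathbb E_0(W_x-2)_+\le66\,\hat{\mathbb E}Q_x+\Xi.$$

*Proof.* Take $B$ and $\delta$ from Lemma 1. Let $x_B$ agree with $x$ on $B$ and vanish elsewhere. Define
$$\tilde M_x=\sum_{e\in B}\langle x_eZ_e\rangle,\qquad \Phi_x=\sum_{e\in B}(1\wedge x_e^2H_e).$$
Either $M_{x_B}=\tilde M_x$ or $\Phi_x\ge1$. Hence $|[M_{x_B}]-[\tilde M_x]|\le2\Phi_x$.

Apply Lemma 2 to $\pi_x$ with $y=y_{x_B}$. Here $U\wedge1\le\Phi_x$ and $\Delta\wedge1\le\delta$, so
$$\mathbb E_0(W_x-2)_+\le\mathbb E_0|W_x-1-[\tilde M_x]|\le14\,\mathbb E_0\Phi_x+12\,\mathbb E_0\delta. \tag{7}$$
On every rollout, we also have
$$|M_x-[\tilde M_x]|\le M_x^2+2\delta+2\Phi_x\le2Q_x+2\delta. \tag{8}$$

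Next define the nonnegative variables
$$\Xi_{i,\pm}=\sup_x\big\{\pm(\hat{\mathbb E}-\mathbb E_0)Y_i[\tilde M_x]-4\,\mathbb E_0\Phi_x\big\},\qquad \zeta=\sup_x\{\mathbb E_0\Phi_x-2\hat{\mathbb E}\Phi_x\}.$$
Symmetrize, and then apply contraction to the maps $t\mapsto Y_{i,j}[t]$. This gives
$$\mathbb E\Xi_{i,\pm}\le2\,\mathbb E\sup_x\Big\{\frac1k\sum_j\sigma_j\tilde M_{x,j}-2\,\mathbb E_0\Phi_x\Big\}\le\frac{12|B|}k.$$
The last step uses (6), since the expression is a sum over the coordinates in $B$. Likewise, (5) gives $\mathbb E\zeta\le4|B|/k$.

Changing one rollout changes $\Xi_{i,\pm}$ by at most $2/k$. By bounded differences,
$$\mathbb E\max_{i,\pm}\Xi_{i,\pm}\le24p/k+\sqrt{2L/k}.$$

By (7) and (8), the left side of the lemma is at most
$$32\,\mathbb E_0\Phi_x+2\hat{\mathbb E}Q_x+24\,\mathbb E_0\delta+2\hat{\mathbb E}\delta+\max_{i,\pm}\Xi_{i,\pm}.$$
Since $\mathbb E_0\Phi_x\le2\hat{\mathbb E}Q_x+\zeta$, we may take $\Xi=32\zeta+24\,\mathbb E_0\delta+2\hat{\mathbb E}\delta+\max_{i,\pm}\Xi_{i,\pm}$. □

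*Proof of Proposition 1.* Put $\bar J_0=J_0(\tilde\pi)$. For $i\ge1$, put
$$\bar J_i=1-\mathbb E_0\bar W(1-Y_i)=J_i(\tilde\pi)+\alpha\,\mathbb E_0(W_{\hat x}-2)_+(1-Y_i)\ge J_i(\tilde\pi).$$

**Safety.** Condition on the first batch. The variables $\bar W(1-Y_i)$ lie in $[0,2]$. By bounded differences and a union bound, $\hat v$ is at least the violation of $\tilde\pi$ with probability at least $1-\beta$. The output is then safe.

**Reward.** Let $\varepsilon_1=\max_{i\ge1}|(\hat{\mathbb E}'-\mathbb E_0)\bar W(1-Y_i)|$. Then $\mathbb E\varepsilon_1\le\sqrt{2L/k}$, and
$$J_0(\mathcal A(k,\alpha))\ge F(\bar J)-\big(\varepsilon_1+\sqrt{2L/k}\big)/\xi. \tag{9}$$
The function $F$ is $(2/\xi)$-Lipschitz in the maximum norm, and $F(J(\pi_*))=J_0(\pi_*)$. If $\alpha=0$, then $\bar J=J(\pi_0)$, and Lemma 3 finishes the proof.

Suppose $\alpha>0$, and let $\varepsilon_0=\max_{i\ge0}|(\hat{\mathbb E}-\mathbb E_0)Y_i|$. Lemma 5 gives
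$$\|\bar J-\hat J(\hat x)\|_\infty\le\alpha\big(66\,\hat{\mathbb E}Q_{\hat x}+\Xi\big)+\varepsilon_0.$$
Comparing $\hat x$ in (2) with the edit $x^*$ from Lemma 3 yields
$$F(\bar J)\ge F(\hat J(x^*))-\frac{132\alpha}\xi\hat{\mathbb E}Q_{x^*}-\frac2\xi(\alpha\Xi+\varepsilon_0). \tag{10}$$
By (4), $\mathbb E_0Q_{x^*}\le54D/\alpha^2$. Lemma 3 also gives
$$\|\hat J(x^*)-J(\pi_*)\|_\infty\le\varepsilon_0+\alpha\max_i|(\hat{\mathbb E}-\mathbb E_0)M_{x^*}Y_i|+615D/\alpha.$$
Replacing $M_{x^*}$ by $[M_{x^*}]$ shows that the maximum has mean at most
$$\sqrt{2L/k}+2\,\mathbb E_0M_{x^*}^2\le\sqrt{2L/k}+36D/\alpha^2.$$
Finally, $\mathbb E\varepsilon_0\le\sqrt{2L/k}$. All error terms in (9) and (10) are nonnegative, so together they bound the positive part of the reward loss. Taking expectations proves the claim. □

**Remark (Exact evaluation).** Suppose exact expectations replace the empirical means and the confidence term in (3) is dropped. Lemma 2 with $y=y_x$ then bounds the left side of Lemma 5 by $25\,\mathbb E_0Q_x$, without Assumption 2. The same proof with $\alpha=1$ gives gap $CV/\xi$ even with ties. Theorem 2(c) therefore separates exact evaluation from every fixed rollout budget.

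### B.4 Proof of Theorem 1

We use the bound $\mathbb E[1/(K+1)]\le1/(nw)$ for $K\sim\mathrm{Bin}(n,w)$.

**(a)** The meta-policy is safe by Lemma 3. The output is safe with probability at least $1-\beta$ by Proposition 1. Define the increasing concave function
$$g(t)=V+\min\{\sqrt R,\sqrt{Lt}\}+\min\{\sqrt V,\sqrt{pVt}\}.$$
The count $K$ is independent of the task. Conditional on $K$, there are three cases.

- If $k\le L/R$, the meta-policy has gap at most $40\sqrt R/\xi$, and $K+1\le4L/R$.
- If $L/R<k<p$, Proposition 1 gives gap at most $C(\sqrt V+\sqrt{L/k})/\xi$, and $K+1\le\min\{4k,2p\}$.
- If $k>L/R$ and $k\ge p$, then $V/\alpha+\alpha p/k\le V+2\sqrt{pV/k}$, and $K+1\le4k$.

In each case, the conditional gap is at most $C\,g(1/(K+1))/\xi$. The weight of $\pi_0$ in the meta-policy is at least $m/(21n)$. Jensen's inequality now bounds the gap by $C\,g(1/m)/\xi$.

If $\alpha$ is fixed to $0$, the same argument applies with $\sqrt V$ as the last term of $g$.

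**(b)** Let $n'=\lceil n_*\rceil$. First draw $n'$ rollouts from $\operatorname{Mix}(\pi_0,1)$, which is safe for every task. Suppose $K_1$ of them follow $\pi_0$. Using their empirical mean, set
$$v_1=\max_{i\ge1}(\hat{\mathbb E}Y_i-d_i)_++\sqrt{2L/K_1},$$
with $v_1=1$ if $K_1=0$. The policy $\operatorname{Mix}(\pi_0,v_1)$ is safe with probability at least $1-\beta$. By Lemma 3 and $V\le\xi^2$,
$$\mathbb Ev_1\le20\sqrt V+C\sqrt{L/(n'\xi)}\le20\xi+CV/\sqrt\xi\le C\xi.$$

Draw $n'$ further rollouts from this policy, and suppose $K$ of them follow $\pi_0$. Return $\mathcal A(\lfloor K/2\rfloor,1)$ if $K\ge2$, and $\pi_b$ otherwise. Given the task, the first collection and $K$, the expected gap is at most
$$\frac C\xi\Big(D_\tau+\frac p{K+1}+\sqrt{\frac L{K+1}}\Big).$$
Since $\mathbb E[1/(K+1)]\le(1+\mathbb Ev_1/\xi)/n'\le C/n'$, the gap is at most $CV/\xi$. Running both stages with $\beta/2$ gives joint safety and changes only the constants. □

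### B.5 Proof of Theorem 2

#### B.5.1 A common construction

All thresholds are $1/2$. Let $\ell=\max\{1,\lfloor p/2\rfloor\}$. The initial state has two actions.

- **Stop** gives reward $0$ and all costs $1/2-\xi$ forever. This is the baseline.
- **Go** gives reward $1$ forever. Its first transition has all costs $1/2$ and leads to a *context* $s\sim\lambda$.

At a context the agent chooses $a\in\{-1,+1\}$, except at an *idle* context, whose only action is $a=0$. It then enters an absorbing state labeled by bits $\omega_1,\dots,\omega_\ell$. Given $(s,a)$, these bits are independent, with
$$\Pr(\omega_j=1)=\frac12+\frac{b_j(s)-a\,h_j(s)}8,\qquad |b_j|,|h_j|\le1.$$
From this transition on, cost $2j-1$ equals $\omega_j$ and cost $2j$ equals $1-\omega_j$. Any remaining cost equals $1/2$. If $p=1$, only cost $1$ is present. Absorbing states have one action, and unspecified values of $b_j,h_j$ are zero.

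The values of any policy depend only on its stopping probability $q$ and its mean actions $\bar a_s$. Put
$$r_j=\sum_s\lambda(s)\big(b_j(s)-\bar a_sh_j(s)\big).$$
The reward is $1-q$, and the $j$-th pair of costs equals $\frac12-\xi q\pm\gamma(1-q)r_j/8$. Since $\gamma\ge1/2$,
$$\text{the policy is safe and }r_1\ge t\quad\Longrightarrow\quad q\ge\min\{1/2,\ t/(32\xi)\}. \tag{11}$$
For $p\ge2$, the same implication holds with any $|r_j|$ in place of $r_1$.

**Optima and centroid.** In B.5.2 and B.5.3, each task has a vector $\bar a^*$ that makes all $r_j$ vanish. The designated optimum is $(q,\bar a)=(0,\bar a^*)$, so the gap of any policy is $q$.

The priors will be invariant under a map that preserves $\lambda$ and negates $\bar a^*$. The mean divergence to a policy $(q,\bar a)$ is then
$$-\log(1-q)+\gamma(1-q)f(\bar a),$$
where $f$ is even and convex, with $f(0)\le\log2$. As $-\log(1-q)\ge q$, the centroid is $(0,0)$. Bounding KL by $\chi^2$ gives
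$$D_\tau\le\sum_s\lambda(s)(\bar a_s^*)^2. \tag{12}$$

**Two rare tasks.** For $p\ge2$, add two tasks, each of prior mass $V/8$. Their context distribution is concentrated on a new context, where $h_1=1$ and $b_1=\pm\sqrt R$. Each has a unique optimum and $D_\tau\le R$.

Every policy has $|r_1|\ge\sqrt R$ in one of these tasks. A meta-policy that is safe for both must therefore choose Go with probability at most $w=\min\{1,16\xi/\sqrt R\}$.

For unrestricted learners, take $w=1$ and $m=n$. In either model, each rollout chooses Go with conditional probability at most $w$, and
$$nw\le16m. \tag{13}$$

#### B.5.2 The variance floor, ties and the number of constraints

Choose an integer $N$ and $u,v\in(0,1]$ such that
$$uv^2\le V/2,\qquad 64mu\le Nv. \tag{14}$$
Contexts $1,\dots,N$ each have probability $u/N$, and an idle context has the remaining probability. Draw $\sigma$ uniformly from $\{-1,+1\}^N$. Set $h_1(s)=\sigma_s$ and $b_1(s)=v$ on the numbered contexts, and designate $\bar a^*=v\sigma$.

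These tasks carry all prior mass not assigned to the two rare tasks. By (12), the problem satisfies (1).

Condition on the test task belonging to this family. By (13) and (14), the expected number of numbered contexts seen is at most $Nv/4$. With probability at least $1/2$, at most $Nv/2$ are seen.

Given the data and the output, the signs at unseen contexts are independent and uniform. Their contribution to $\sum_s\sigma_s\bar a_s$ is thus nonpositive with conditional probability at least $1/2$. Consequently, with probability at least $1/4$,
$$r_1=u\Big(v-\frac1N\sum_s\sigma_s\bar a_s\Big)\ge\frac{uv}2.$$
The output is safe with probability at least $7/8$. By (11), the gap is at least
$$c\min\{1,uv/\xi\}. \tag{15}$$

We use three choices of parameters.

*The floor.* Take $u=V/2$, $v=1$ and $N$ large. An optimal policy needs $q=0$ and $r_1\le0$, which forces $\bar a=\sigma$. Assumption 2 holds, and (15) gives $c\min\{1,V/\xi\}$ for every $p\ge1$.

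*Ties.* Take $u=1$, $v=\sqrt{V/2}$ and $N$ large. Then (15) proves part (c).

*Many constraints.* For $p\ge2$, take $N=\ell\ge p/3$. For $2\le j\le N$, also set
$$h_j=\mathbf 1_{\{j\}},\qquad b_j=v\sigma_j\mathbf 1_{\{j\}}.$$
The equations $r_j=0$ now force $\bar a=v\sigma$, so Assumption 2 holds. A sign still affects the data only when its context is visited. Hence (15) remains valid.

Put $t=N/(64m)$ and $V'=V/2$. If $t\ge V'$, choose
$$v=\max\{\sqrt{V'},(V'/t)^{1/3}\},\qquad u=V'/v^2.$$
Then $u,v\le1$, condition (14) holds, and
$$uv=\min\{\sqrt{V'},(V'^2t)^{1/3}\}\ge c\min\{\sqrt V,(V^2p/m)^{1/3}\}.$$
If $t<V'$, then $(V^2p/m)^{1/3}\le5V$, and the floor already covers this term.

#### B.5.3 The cost of certifying safety

We use two elementary facts. First, Bernoulli laws with means in $[1/4,3/4]$ that differ by $t$ have KL and $\chi^2$ divergence at most $16t^2/3$. Second, if an event $G$ has $P_0(G)>3/4$ and $P_1(G)\le\beta$, data processing gives
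$$D_{KL}(P_0\|P_1)\ge\tfrac34\log\tfrac1\beta-\log2\ge\tfrac5{12}\log\tfrac1\beta. \tag{16}$$

Let $p\ge2$, and choose a power of two $N$ with $p/4<N\le\ell$. Take $N$ equally likely contexts, and let $h_1,\dots,h_N$ be the rows of a Hadamard matrix. Put
$$\varepsilon=\min\{\sqrt R,\sqrt{L/(6m)}\}.$$

Task $0$ has $b=0$. Task $\pm j$ has $b_j\equiv\pm\varepsilon$, with all other offsets zero. The unique optima are $\bar a^*=0$ and $\bar a^*=\pm\varepsilon h_j$, respectively. Spread mass $V/4$ uniformly over the tasks $\pm j$. Including the two rare tasks leaves mass at least $1/2$ for task $0$, and (1) holds.

Let $q_0=\min\{1/2,\varepsilon/(64\xi)\}$. Let $G$ be the event that the output has $q<q_0$ and that all its residuals $r_j$, computed in task $0$, have absolute value below $\varepsilon/2$. By (11), such an output is unsafe in every task $j\ge1$. Writing $P_j$ for the law of the interaction in task $j$, we obtain $P_j(G)\le\beta$.

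We claim that $P_0(G)\le3/4$. Put $\kappa=nw\varepsilon^2/12\le4m\varepsilon^2/3$. The chain rule gives $D_{KL}(P_0\|P_1)\le\kappa$.

Let $\Lambda_j=dP_j/dP_0$. Task $j$ changes only bit $j$, and the bits are conditionally independent. Conditioning one rollout at a time gives
$$\mathbb E_{P_0}\Lambda_j^2\le\exp(\kappa),\qquad \mathbb E_{P_0}\Lambda_i\Lambda_j=1\quad(i\ne j).$$
Thus $\bar P=N^{-1}\sum_{j=1}^NP_j$ satisfies $\chi^2(\bar P\|P_0)\le(\exp(\kappa)-1)/N$.

Suppose $P_0(G)>3/4$. Then $\mathrm{TV}(\bar P,P_0)>5/8$, so $\chi^2(\bar P\|P_0)>1$. It follows that $\kappa>\log(N+1)\ge\frac12\log p$. Together with (16), this gives
$$L<\big(2+\tfrac{12}5\big)\kappa<6m\varepsilon^2\le L,$$
a contradiction.

In task $0$, the output is therefore safe and outside $G$ with probability at least $1/8$. By (11), it then has $q\ge q_0$. The gap is at least $c\min\{1,\varepsilon/\xi\}$.

Taking the hardest of this problem, the floor problem and the many-constraint problem proves part (a).

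#### B.5.4 One constraint

For $p=1$, use only an idle context. Let its bit have mean $\frac12+(1+\theta)\xi/(4\gamma)$, where
$$\theta\in\{0,\varepsilon\},\qquad \varepsilon=\min\{\sqrt R,\ \sqrt{L/n}/(2\xi)\}.$$
A policy is safe exactly when $q\ge q_\theta=(1+\theta)/(5+\theta)$. The unique optimum is $q_\theta$, and
$$2\varepsilon/15\le q_\varepsilon-q_0\le4\varepsilon/25.$$

Give $\theta=\varepsilon$ prior mass $V/2$. The centroid's stopping probability is the prior mean of $q_\theta$, which lies in $[1/5,1/3]$. Both divergences to it are at most $\varepsilon^2\le R$. Their mean is at most its value at $q_0$, which is at most $V$. Hence (1) holds.

The KL divergence between the two interactions is at most $\frac43n\varepsilon^2\xi^2\le L/3$. The event $\{q<q_\varepsilon\}$ has probability at most $\beta$ when $\theta=\varepsilon$. By (16), it has probability at most $3/4$ when $\theta=0$. The gap is therefore at least
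$$\tfrac12\cdot\tfrac14\cdot\tfrac{2\varepsilon}{15}=\frac{\varepsilon}{60}.$$
Taking the harder of this problem and the floor problem proves part (b). □

### B.6 Proofs of the corollaries

For Corollary 1, combine Theorem 1(a) with Theorem 2(a) and (c), noting that every gap is at most $1$. If $p\le L/V$, then
$$\min\{\sqrt V,\sqrt{pV/m}\}\le\min\{\sqrt R,\sqrt{L/m}\},$$
so $\psi(m)$ absorbs the last term of the upper bound.

For Corollary 2, sufficiency follows from Theorem 1. For necessity, suppose gap at most $AV/\xi$ is guaranteed, and take $c_A$ small.

If $p\ge2$, Theorem 2(a) gives, for a constant $A'$ depending only on $A$,
$$\min\{\sqrt R,\sqrt{L/m}\}\le A'V,\qquad \min\{\sqrt V,(V^2p/m)^{1/3}\}\le A'V.$$
Since $\sqrt R\ge\sqrt V>A'V$, we obtain $m\ge L/(A'V)^2$ and $m\ge p/(A'^3V)$. Here $m=n$ for unrestricted learners, and $m=n\min\{1,\xi/\sqrt R\}$ for one-collection learners.

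If $p=1$, the condition $V\le c_A\xi^2$ gives $\sqrt R>A'V/\xi$. Theorem 2(b) then forces $n\ge L/(A'V)^2$, which is of order $n_*$. □

## C Limitations and Future Works

Corollary 2 is tight for the stated numbers of constraints, but the full dependence of the gap on $m$ is not determined in one range. For unique optima with $p>L/V$ and $p\sqrt V<m<p/V$, the upper bound contains $\sqrt{pV/m}$ while the lower bound contains $(V^2p/m)^{1/3}$. For $p=1$, we have not shown that the one-collection factor $1+\sqrt R/\xi$ is necessary.

As in the source paper's analysis, meta-training is treated as exact. Our upper bounds also use a positive margin and mixture policies. They give safety with probability $1-\beta$ and do not assert monotonic improvement. Whether the same rollout counts can be achieved with stationary policies throughout remains open.
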